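# Short proofs of the error estimates for a tensor train Milstein method in nonlinear filtering with correlated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Yau and Zhang solve the Duncan–Mortensen–Zakai (DMZ) equation with correlated noise by finite differences, tensor train (TT) compression and a semi-implicit Milstein scheme. Their main theorem gives strong order one in time for a fixed mesh, a bounded observation function and exact iterated integrals. We give a short, self-contained proof under the original probability measure. An explicit interpolation of the numerical solution satisfies the semi-discrete equation with residuals of the size of the time step, and Gronwall's inequality finishes the argument. No Itô–Taylor expansion, estimate of mean local errors or prior stability analysis of the scheme is needed. For smooth diagonal diffusion matrices with a uniformly elliptic independent part, the same perturbation lemma gives the TT error estimate. It also gives the second-order spatial estimate for smooth solutions that vanish on the boundary of the computational cube, provided the discrete drift is consistent with the DMZ operator. Examples show that these last two conditions cannot be dropped.

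## 1 Introduction

In nonlinear filtering, the unnormalized conditional density of a hidden diffusion solves a linear stochastic partial differential equation, the DMZ equation [14]. When the signal and observation noises are correlated, the stochastic part of this equation contains spatial derivatives. Meng, Yau and Zhang [1] discretize it by finite differences, compress the resulting system in the TT format of [12], and advance in time by a semi-implicit Milstein scheme. Their main theorem [1, Theorem 5.7] states that the time discretization has strong order one. They also estimate the spatial and TT errors [1, Theorems 4.3, 4.5 and 4.6].

The difficulty in the main theorem is that the equation is driven by the observation process, which is not a martingale. Classical proofs of order one use Itô–Taylor expansions and the cancellation of centered local errors. This is done either directly [8] or through Milstein's general convergence theorem [11]. Related stability and consistency frameworks appear in [3, 9], and the asymptotic error for semimartingale drivers is studied in [13]. The proof in [1] follows the route of [11]. It requires an expansion of order 3/2, second-moment bounds for general multiple integrals, sharper bounds for some of their means, and a separate stability estimate.

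Another approach regards the numerical solution as a perturbed solution of the exact equation, as in Hutzenthaler and Jentzen [7, Theorem 1.2]. With the usual interpolation, the drift residual has size $\delta^{1/2}$, where $\delta$ is the time step, so this gives only order $1/2$. Dai and Wang [4] reach order one, in a much more general nonlinear setting, by further Itô expansions inside the error estimate. For the linear equation considered here, one extra term in the interpolation makes those expansions unnecessary.

The contributions of this paper are the following.

- We prove the main theorem of [1] from one elementary perturbation lemma and one explicit formula (Theorem 5.2). As in [1], the mesh is fixed, the observation function is bounded by a constant $C_h$, and the iterated integrals are exact. The restriction $\delta<C_h^{-2}$ of [1] is not needed.
- Under the coefficient assumptions of [1], we derive the TT and spatial estimates from the same lemma and a single matrix inequality. The spatial estimate requires a truncation bound. We prove that bound for smooth solutions with zero boundary values and a consistent discrete drift. Remarks 4.4 and 4.7 explain how the statements in [1] must be corrected.

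The ingredients are classical. Lemma 2.1 is an elementary linear instance of the perturbation principle in [7]. The extra interpolation term encodes an integration by parts that is familiar from order-one proofs; see, for example, Alfonsi [2, equation (9)]. Lemma 4.1 is a discrete coercivity estimate of the kind used in [5, 6]. The simplification comes from building the integration by parts and the implicit step into the interpolation. The proofs use only basic Itô calculus and the well-posedness of linear stochastic differential equations.

Section 2 introduces the model and proves the perturbation lemma. Section 3 describes the method. Section 4 treats the spatial and TT errors, and Section 5 treats the temporal error. The proof of the main theorem consists of Lemmas 2.1 and 5.1 and does not depend on Section 4.

## 2 Preliminaries

### 2.1 DMZ equation

Fix $T>0$ and a filtered probability space satisfying the usual conditions. Let $v$ and $w$ be independent standard Brownian motions in $\mathbb R^d$ with respect to its filtration $(\mathcal F_t)$. The signal and observation satisfy

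$$
dx_t=f(x_t)\,dt+G(x_t)\,dv_t+\rho(x_t)\,dw_t,\qquad dy_t=h(x_t)\,dt+dw_t .
$$

Throughout the paper, $|h|\le C_h$. We write $y^0_t=t$. In sums, **$j$ runs from $0$ to $d$, while $i$ and $k$ run from $1$ to $d$.** The DMZ equation is

$$
du=\sum_j\mathcal L_ju\,dy^j_t, \tag{1}
$$

where

$$
\mathcal L_0u=\frac12\sum_{i,k}\partial_i\partial_k\big((GG^\top+\rho\rho^\top)_{ik}u\big)-\operatorname{div}(fu),
\qquad
\mathcal L_ku=h_ku-\sum_i\partial_i(\rho_{ik}u).
$$

### 2.2 Linear systems driven by the observation

Let $L_0,\dots,L_d$ be matrices acting on a Euclidean space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For matrices, $\|\cdot\|$ denotes the operator norm. Consider

$$
dU=\sum_jL_jU\,dy^j_t. \tag{2}
$$

All initial values are $\mathcal F_0$-measurable and square integrable. Written in terms of $dt$ and $dw$, equation (2) is linear with bounded progressively measurable coefficients. It therefore has a unique continuous solution, and $\mathbb E\sup_{t\le T}\|U(t)\|^2<\infty$ [10, Section 2.5].

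For a progressively measurable, square-integrable process $g$ and $0\le\tau\le t\le T$, the Cauchy–Schwarz inequality and Itô's isometry give

$$
\mathbb E\Big\|\int_\tau^tg(s)\,dy^k_s\Big\|^2\le 2(1+C_h^2T)\int_\tau^t\mathbb E\|g(s)\|^2ds. \tag{3}
$$

We call $\kappa>0$ an *energy constant* for $L_0,\dots,L_d$ if, for all vectors $\xi,r_0,\dots,r_d$,

$$
2\langle\xi,L_0\xi+r_0\rangle+\sum_k\Big(\|L_k\xi+r_k\|^2+2C_h\|\xi\|\,\|L_k\xi+r_k\|\Big)
\le\kappa\Big(\|\xi\|^2+\sum_j\|r_j\|^2\Big). \tag{4}
$$

By Cauchy–Schwarz, every family of matrices has an energy constant depending only on $d$, $C_h$ and $\max_j\|L_j\|$.

**Lemma 2.1.** *Let $\kappa$ be an energy constant and let $U$ solve (2). Let $V$ be a continuous adapted process with $\sup_{t\le T}\mathbb E\|V(t)\|^2<\infty$. Suppose that, on $[0,T]$,*

$$
dV=\sum_j(L_jV+r_j)\,dy^j_t,\qquad
\sum_j\mathbb E\|r_j(t)\|^2\le\alpha^2+\eta^2\sup_{s\le t}\mathbb E\|V(s)\|^2, \tag{5}
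$$

*where the $r_j$ are progressively measurable and $\alpha,\eta$ are constants. Then, for $t\le T$,*

$$
\mathbb E\|V(t)-U(t)\|^2\le e^{2\kappa(1+\eta^2)t}\Big(\mathbb E\|V(0)-U(0)\|^2+\kappa t\big(\alpha^2+2\eta^2\,\mathbb E\|U(0)\|^2\big)\Big).
$$

**Proof.** The difference $Z=V-U$ satisfies $dZ=\sum_j(L_jZ+r_j)\,dy^j_t$. By Itô's formula and $|h|\le C_h$, the drift of $\|Z\|^2$ is at most the left side of (4) with $\xi=Z$. Stopping the local martingale part and applying Fatou's lemma gives

$$
\mathbb E\|Z(t)\|^2\le\mathbb E\|Z(0)\|^2+\kappa\int_0^t\Big(\mathbb E\|Z\|^2+\sum_j\mathbb E\|r_j\|^2\Big)ds. \tag{6}
$$

The same inequality holds for $U$ with $r_j=0$. Hence $\mathbb E\|U(t)\|^2\le e^{\kappa t}\mathbb E\|U(0)\|^2$ by Gronwall's inequality.

Put $m(t)=\sup_{s\le t}\mathbb E\|Z(s)\|^2$, which is finite. Inserting (5) and $\|V\|^2\le2\|Z\|^2+2\|U\|^2$ into (6), we obtain

$$
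m(t)\le e^{\kappa t}\Big(m(0)+\kappa t\big(\alpha^2+2\eta^2\,\mathbb E\|U(0)\|^2\big)\Big)+\kappa(1+2\eta^2)\int_0^tm(s)\,ds .
$$

The first term is nondecreasing in $t$, so Gronwall's inequality proves the claim. $\square$

## 3 Discretization of the DMZ equation in TT format

The following assumption collects the coefficient hypotheses of [1].

**Assumption 3.1.** The matrices $GG^\top$ and $\rho\rho^\top$ are diagonal, and $GG^\top\ge\lambda_G\,\mathrm{Id}$ for some $\lambda_G>0$. The entries of $G$ and $\rho$ belong to $C_b^4$. The functions $f$ and $h$ are $C^1$ with bounded derivatives, and $|h|\le C_h$.

We write $q_i=(\rho\rho^\top)_{ii}$ and $a_i=(GG^\top)_{ii}+q_i$.

**Spatial discretization.** Let $\mathcal O=[-\ell,\ell]^d$ and $\Delta x=2\ell/(N+1)$. Let $\mathcal X$ be the set of $N^d$ interior grid points. Functions on $\mathcal X$ are extended by zero to the boundary nodes. For $x\in\mathcal X$ and an edge midpoint $z=x\pm\frac{\Delta x}2e_i$, define

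$$
(\overline C_i\xi)(z)=\frac{\xi(z+\frac{\Delta x}2e_i)-\xi(z-\frac{\Delta x}2e_i)}{\Delta x},
\qquad
(C_i\xi)(x)=\frac12\sum_\pm(\overline C_i\xi)\big(x\pm\tfrac{\Delta x}2e_i\big).
$$

Thus $C_i$ is the central difference. On both grid points and midpoints we use the inner product $\langle\xi,\zeta\rangle=(\Delta x)^d\sum\xi\zeta$. Multiplication by a function $g$ is denoted by $M_g$ on grid points and by $\overline M_g$ on midpoints.

For a fixed vector field $b\in C^1(\mathcal O)$, set

$$
\begin{aligned}
D&=-\frac12\sum_i\overline C_i^\top\overline M_{a_i}\overline C_i, &
B&=-\sum_iM_{b_i}C_i-M_{\operatorname{div}b}, &
L_0&=D+B,\\
P_k&=\sum_iM_{\rho_{ik}}C_i, &
L_k&=M_{h_k-\sum_i\partial_i\rho_{ik}}-P_k.
\end{aligned} \tag{7}
$$

The semi-discrete solution $U$ solves (2) with these matrices. The choice $b=f$ gives exactly the matrices of [1]. We allow a general $b$ because the choice consistent with (1) is

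$$
b_i=f_i-\tfrac12\partial_ia_i. \tag{8}
$$

The two choices agree when $G$ and $\rho$ are constant. Among our results, only Lemma 4.2 requires (8).

**TT approximation.** The compressed solution satisfies $d\widetilde U=\sum_j\widetilde L_j\widetilde U\,dy^j_t$. As in [1], the TT matrices have accuracy $\varepsilon$ in the following sense, where $\|\cdot\|_F$ is the Frobenius norm:

$$
\|\widetilde L_0-L_0\|_F\le\varepsilon(\Delta x)^{d/2+2}\|L_0\|_F,\qquad
\|\widetilde L_k-L_k\|_F\le\varepsilon(\Delta x)^{d/2+1}\|L_k\|_F. \tag{9}
$$

No other property of the TT format is used.

**Time discretization.** Let $\delta=T/N_T$ and $\tau_n=n\delta$, and put

$$
I^n_{(k)}=y^k_{\tau_{n+1}}-y^k_{\tau_n},\qquad
I^n_{(i,k)}=\int_{\tau_n}^{\tau_{n+1}}(y^i_s-y^i_{\tau_n})\,dy^k_s .
$$

The semi-implicit Milstein scheme starts from $\hat U_0=U(0)$ and reads

$$
\hat U_{n+1}=\hat U_n+\delta D\hat U_{n+1}+\delta B\hat U_n+\sum_kL_k\hat U_nI^n_{(k)}+\sum_{i,k}L_kL_i\hat U_nI^n_{(i,k)}. \tag{10}
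$$

The order of the factors $L_kL_i$ follows [1, Section 2.3]. In the TT method, $D$, $B$ and $L_k$ are replaced by their compressed versions. Section 5 treats general matrices and covers both cases.

## 4 Spatial and TT error analysis

Assumption 3.1 holds throughout this section. The letter $K$ denotes constants that depend only on $d$, $\ell$, $b$ and the coefficients of the model.

### 4.1 Spatial error estimate

We first show that the energy constant does not deteriorate as the mesh is refined.

**Lemma 4.1.** *The matrices (7) have an energy constant independent of $\Delta x$.*

**Proof.** Put $p^2=\sum_i\|\overline C_i\xi\|^2$ and $\sigma^2=\|\xi\|^2+\sum_j\|r_j\|^2$. Since $\|\overline C_i\|\le2/\Delta x$, we have $\Delta x\,p\le K\|\xi\|$.

The square of an average is at most the average of the squares, and each midpoint is adjacent to at most two grid points. Hence, for every Lipschitz function $g\ge0$,

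$$
\langle C_i\xi,M_gC_i\xi\rangle\le\langle\overline C_i\xi,\overline M_g\overline C_i\xi\rangle+\operatorname{Lip}(g)\,\Delta x\,\|\overline C_i\xi\|^2 .
$$

Taking $g=1$ gives $\|C_i\xi\|\le p$. Taking $g=q_i$, and using that $\rho\rho^\top$ is diagonal and $q_i\le a_i-\lambda_G$, gives

$$
\sum_k\|P_k\xi\|^2=\sum_i\langle C_i\xi,M_{q_i}C_i\xi\rangle\le-2\langle\xi,D\xi\rangle-\lambda_Gp^2+K\sigma p .
$$

Moreover, $\|P_k\xi\|\le Kp$ and $\|B\xi+r_0\|\le K(\sigma+p)$, and $L_k\xi+r_k$ differs from $-P_k\xi$ by a vector of norm at most $K\sigma$. The left side of (4) is therefore at most

$$
2\langle\xi,D\xi\rangle+\sum_k\|P_k\xi\|^2+K\sigma(\sigma+p)\le-\lambda_Gp^2+K\sigma(\sigma+p)\le K\sigma^2,
$$

where the last step is Young's inequality. $\square$

The next lemma supplies the truncation bound.

**Lemma 4.2.** *Let $b$ be given by (8). Suppose that, for $t\le T$, the function $u(t,\cdot)\in C^4(\mathcal O)$ vanishes on $\partial\mathcal O$ and has derivatives of orders $0$ to $4$ bounded by a constant $C_u$. Then, with $A=KC_u$,*

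$$
\max_{\mathcal X}\big|(\mathcal L_ju)(t,\mathcal X)-L_j\,u(t,\mathcal X)\big|\le A(\Delta x)^2,\qquad 0\le j\le d,\quad t\le T. \tag{11}
$$

**Proof.** By (8),

$$
\mathcal L_0u=\frac12\sum_i\partial_i(a_i\partial_iu)-b\cdot\nabla u-(\operatorname{div}b)\,u .
$$

The zero extension of $u(t,\mathcal X)$ agrees with $u$ at the boundary nodes, so Taylor's formula applies at every $x\in\mathcal X$. It gives $|C_iu-\partial_iu|\le KC_u(\Delta x)^2$.

For the second-order terms, put $\phi(s)=a_i(x+\frac s2e_i)\big(u(x+se_i)-u(x)\big)$. Then

$$
-\big(\overline C_i^\top\overline M_{a_i}\overline C_iu\big)(x)=\frac{\phi(\Delta x)-2\phi(0)+\phi(-\Delta x)}{(\Delta x)^2}.
$$

This differs from $\phi''(0)=\partial_i(a_i\partial_iu)(x)$ by at most $(\Delta x)^2\sup|\phi^{(4)}|/12\le KC_u(\Delta x)^2$. The terms of order zero are exact. $\square$

**Theorem 4.3.** *Let $u$ be a strong solution of (1) that is uniformly bounded on $[0,T]\times\mathcal O$ and satisfies (11), for example under the hypotheses of Lemma 4.2. Then $\mathcal E(t)=u(t,\mathcal X)-U(t)$ satisfies*

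$$
\mathbb E\|\mathcal E(t)\|^2\le e^{Kt}\Big(\mathbb E\|\mathcal E(0)\|^2+KtA^2(\Delta x)^4\Big),\qquad t\le T.
$$

**Proof.** By (11), the process $V=u(\cdot,\mathcal X)$ satisfies (5) with $\eta=0$ and $\alpha^2=(d+1)(2\ell)^dA^2(\Delta x)^4$. Apply Lemmas 2.1 and 4.1. $\square$

**Remark 4.4.** The proof of [1, Theorem 4.3] starts from (11), which is equation (18) there. Theorem 4.3 thus covers every case in which that step is valid, including those with $b=f$. However, [1] asserts (11) from smoothness alone, without a boundary condition on $u$ and without (8). In that generality the conclusion is false, as Appendix A shows.

### 4.2 TT error estimate

The compressed solution is also a perturbed solution of (2).

**Theorem 4.5.** *Under (9), the error $\widetilde{\mathcal E}(t)=U(t)-\widetilde U(t)$ satisfies*

$$
\mathbb E\|\widetilde{\mathcal E}(t)\|^2\le e^{K(1+\varepsilon^2)t}\Big(\mathbb E\|\widetilde{\mathcal E}(0)\|^2+Kt\varepsilon^2\,\mathbb E\|U(0)\|^2\Big),\qquad t\le T.
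$$

**Proof.** Each $L_j$ has at most $(2\ell/\Delta x)^d$ rows and at most $2d+1$ nonzero entries per row. These entries are bounded by $K(\Delta x)^{-2}$ for $j=0$ and by $K(\Delta x)^{-1}$ otherwise. Thus (9) gives $\|\widetilde L_j-L_j\|\le K\varepsilon$.

It follows that $V=\widetilde U$ satisfies (5) with $r_j=(\widetilde L_j-L_j)V$, $\alpha=0$ and $\eta=K\varepsilon$. Apply Lemmas 2.1 and 4.1. $\square$

**Theorem 4.6.** *Under the hypotheses of Theorems 4.3 and 4.5, with $\varepsilon\le1$ and $\|U(0)\|=1$,*

$$
\mathbb E\|\widetilde U(t)-u(t,\mathcal X)\|^2\le2e^{Kt}\Big(\mathbb E\|\mathcal E(0)\|^2+\mathbb E\|\widetilde{\mathcal E}(0)\|^2+Kt\big(A^2(\Delta x)^4+\varepsilon^2\big)\Big).
$$

**Proof.** Combine the two theorems with $\|\mathcal E+\widetilde{\mathcal E}\|^2\le2\|\mathcal E\|^2+2\|\widetilde{\mathcal E}\|^2$. $\square$

**Remark 4.7.** In [1, Theorem 4.6], the factor $t$ also multiplies the initial errors. That version fails at $t=0$ whenever $\widetilde U(0)\ne u(0,\mathcal X)$. For zero initial errors, the two bounds have the same form.

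## 5 Temporal error estimate

In this section, $D,B,L_1,\dots,L_d$ are arbitrary matrices, $L_0=D+B$, and $U$ solves (2). Besides $|h|\le C_h$, we assume only that

$$
\delta\langle\zeta,D\zeta\rangle\le\tfrac12\|\zeta\|^2\quad\text{for all vectors }\zeta. \tag{12}
$$

This holds for every $\delta$ if $\langle\zeta,D\zeta\rangle\le0$, as is the case in (7). The constants $K$ now depend only on $T$, $d$, $C_h$ and the norms of the matrices.

By (12), $\|(\mathrm{Id}-\delta D)\zeta\|\ge\frac12\|\zeta\|$. Hence $R=(\mathrm{Id}-\delta D)^{-1}$ exists, the scheme (10) is well defined, and

$$
\|R\|\le2,\qquad R=\mathrm{Id}+\delta RD. \tag{13}
$$

**Lemma 5.1.** *There is a continuous adapted process $V$ with $\sup_{t\le T}\mathbb E\|V(t)\|^2<\infty$ and $V(\tau_n)=\hat U_n$ for all $n$, which satisfies (5) with $\alpha=0$ and $\eta=K\delta$.*

**Proof.** Fix $n$ and write $\xi=\hat U_n$. For $t\in[\tau_n,\tau_{n+1}]$, define

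$$
\begin{aligned}
Y(t)&=\sum_k\int_{\tau_n}^tL_k\xi\,dy^k_s,\\
Q(t)&=(t-\tau_n)L_0\xi+\sum_k\int_{\tau_n}^tL_kY(s)\,dy^k_s-(\tau_{n+1}-t)L_0Y(t),\\
V(t)&=\xi+R\big(Y(t)+Q(t)\big).
\end{aligned} \tag{14}
$$

The last term of $Q$ vanishes at both ends of the interval. Clearly $V(\tau_n)=\xi$. The scheme (10) can be written as

$$
(\mathrm{Id}-\delta D)(\hat U_{n+1}-\xi)=Y(\tau_{n+1})+Q(\tau_{n+1}),
$$

so $V(\tau_{n+1})=\hat U_{n+1}$. The pieces therefore join to a continuous adapted process. Applying (3) first to $Y$ and then to $Q$ gives

$$
\mathbb E\|Y(t)\|^2\le K\delta\,\mathbb E\|\xi\|^2,\qquad
\mathbb E\|Q(t)\|^2\le K\delta^2\,\mathbb E\|\xi\|^2. \tag{15}
$$

In particular, $\sup_{t\le T}\mathbb E\|V(t)\|^2$ is finite, by induction on $n$.

By the product rule,

$$
dV=\sum_jRL_j(\xi+Y)\,dy^j_t-(\tau_{n+1}-t)\sum_kRL_0L_k\xi\,dy^k_t .
$$

By (13), we have $RL_j=L_j+\delta RDL_j$ and $\xi+Y=V-R(\delta DY+Q)$. Hence $dV=\sum_j(L_jV+r_j)\,dy^j_t$, where

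$$
r_j=\delta RDL_j(\xi+Y)-L_jR(\delta DY+Q)-\mathbf 1_{\{j\ge1\}}(\tau_{n+1}-t)RL_0L_j\xi. \tag{16}
$$

Every term in (16) contains either $Q$ or a scalar factor of size at most $\delta$. Thus (13) and (15) yield

$$
\sum_j\mathbb E\|r_j(t)\|^2\le K\delta^2\,\mathbb E\|\xi\|^2=K\delta^2\,\mathbb E\|V(\tau_n)\|^2. \qquad\square
$$

The main theorem follows at once.

**Theorem 5.2.** *Assume $|h|\le C_h$ and (12). Then the scheme (10), with exact iterated integrals, satisfies*

$$
\max_{0\le n\le N_T}\big(\mathbb E\|U(\tau_n)-\hat U_n\|^2\big)^{1/2}\le K\delta\,\big(\mathbb E\|U(0)\|^2\big)^{1/2},
$$

*where $K$ depends only on $T$, $d$, $C_h$ and the norms of $D,B,L_1,\dots,L_d$.*

**Proof.** Apply Lemma 2.1 to the process $V$ of Lemma 5.1, using $V(0)=U(0)$, $\alpha=0$ and $\eta=K\delta\le KT$. Then take $t=\tau_n$. $\square$

**Remark 5.3.** Theorem 5.2 contains [1, Theorem 5.7]. There $D$ is negative definite, and its TT approximation is assumed to retain the same bounds, so (12) holds for every $\delta$. If compression does not preserve this sign, (12) still holds whenever $\delta\|\widetilde D-D\|\le\frac12$. The estimate is homogeneous in the norm, so it also holds for the unscaled Euclidean norm used in [1, Section 5].

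**Remark 5.4.** The term $-(\tau_{n+1}-t)L_0Y(t)$ in (14) is what produces order one. Without it, $r_0$ would contain $-RL_0Y$, which has size $\delta^{1/2}$. The differential of the added term cancels this contribution and creates only residuals of size $\delta$. No quantity has to be centered, so the drift of $y$ enters only through the constants in (3) and (4).

**Remark 5.5.** The algorithm in [1] replaces $I^n_{(i,k)}$ by

$$
\tfrac12\big(I^n_{(i)}I^n_{(k)}-\delta\mathbf 1_{\{i=k\}}\big)=\tfrac12\big(I^n_{(i,k)}+I^n_{(k,i)}\big).
$$

To interpolate this variant, add to $Q(t)$ the term

$$
\frac12\sum_{i,k}(L_iL_k-L_kL_i)\,\xi\int_{\tau_n}^t(y^i_s-y^i_{\tau_n})\,dy^k_s .
$$

Then (15) remains valid, and each $r_k$ in (16) gains a term with second moment at most $K\delta\,\mathbb E\|\xi\|^2$. Lemma 2.1 shows that the variant has strong order at least $1/2$. If $L_1,\dots,L_d$ commute, the added term vanishes and order one is retained. As in [1], these statements concern the recursion itself and exclude errors from online TT rounding and approximate inversion.

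## 6 Conclusions

The three error estimates are applications of one perturbation lemma. For bounded $h$, a fixed mesh and exact iterated integrals, the interpolation (14) solves the semi-discrete equation with residual $O(\delta)$. This proves the main theorem of [1] under the original measure. Under Assumption 3.1, the energy constant is independent of the mesh. The TT solution then has residual $O(\varepsilon)$, and a solution of the DMZ equation satisfying the hypotheses of Lemma 4.2 has residual $O((\Delta x)^2)$.

## Appendix A. Examples for Remark 4.4

Both examples have $d=1$, $h=\rho=0$, $b=f$ and $U(0)=u(0,\mathcal X)$. In both, Assumption 3.1 holds and $u$ is smooth.

**Nonzero boundary values.** Take $G=1$ and $f=0$, and let $u(t,\cdot)$ be the centered Gaussian density with variance $1+t$. Summing differences from the boundary and applying Cauchy–Schwarz gives $\|\xi\|\le2\ell\|\overline C_1\xi\|$. Since $\frac d{dt}\|U\|^2=-\|\overline C_1U\|^2$, we obtain

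$$
\|U(t)\|^2\le2\ell\,e^{-t/(4\ell^2)},\qquad\text{whereas}\qquad
\|u(t,\mathcal X)\|^2\ge\frac{\ell\,e^{-\ell^2}}{2\pi(1+t)} .
$$

For a sufficiently large fixed $t$, the error stays bounded away from zero as $\Delta x\to0$.

**Inconsistent drift.** Take $a(x)=2+\sin x$, $G=\sqrt a$ and $f=a'/2$, so that $\mathcal L_0u=\frac12(au')'$. Let $\varphi\not\equiv0$ be a Dirichlet eigenfunction of this operator on $[-\ell,\ell]$, with eigenvalue $-\lambda$. Then $u=e^{-\lambda t}\varphi$ solves (1) and vanishes on the boundary.

Suppose that $\sup_{t\le T}\|U(t)-u(t,\mathcal X)\|\to0$ as $\Delta x\to0$. For $\psi\in C_c^\infty(-\ell,\ell)$, we have

$$
\langle\psi,U(t)-U(0)\rangle=\int_0^t\langle L_0^\top\psi,U(s)\rangle\,ds,
$$

and $L_0^\top\psi$ converges uniformly on the grid to $\frac12(a\psi')'+f\psi'$. In the limit, $u$ also solves $\partial_tu=\frac12(au')'-(fu)'$ in the sense of distributions. Hence $f\varphi$ is constant, and the constant is zero by the boundary condition. Since $f=\frac12\cos x$, this forces $\varphi\equiv0$, a contradiction.
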